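# Deterministic Dynamic $(1+\varepsilon)$-Approximate 1-Wasserstein Barycenters in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the 1-Wasserstein barycenter of $k$ discrete distributions in $\mathbb{R}^d$ whose points are inserted, deleted and reweighted over time. Suppose that coordinates and weights are integers, and that $n$ bounds the coordinates, the total weight of each input, and $k$. For fixed $d$ and $\varepsilon$, we give a deterministic data structure that maintains a $(1+\varepsilon)$-approximate barycenter, with a $(1+\varepsilon)$-approximation of the optimal cost, in $n^{o(1)}$ worst-case time per update. The barycenter is stored implicitly. It can be sampled in $n^{o(1)}$ expected time and listed in $n^{o(1)}$ time per input point. The case $k=2$ maintains the earth mover's distance within a factor $1+\varepsilon$.

The main ingredient is a structural theorem. On a point set of spread $\Delta$ in fixed dimension, a mixture of barycenters of groups of $O(\log\log\Delta)$ inputs is a $(1+\varepsilon)$-approximate barycenter of all the inputs, for one sparse family of groups chosen in advance. We also show that, under the OMv conjecture, no comparable update time is possible for the $p$-Wasserstein distance when $p>1$ and $d\ge3$.

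## 1 Introduction

A Wasserstein barycenter summarizes a collection of distributions by one distribution that is cheap to transport to all of them. Agarwal, Raghvendra, Shirzadian and Yao [2] showed that, in fixed dimension, a $(1+\varepsilon)$-approximate barycenter for the 1-Wasserstein distance can be computed in near-linear time. When the data keeps changing, even linear time per change is too much.

A barycenter is not easy to repair locally. Moving one point can change an optimal transport plan along a long alternating path. Inserting one point changes the normalized mass of every other point of its distribution. Any change to the barycenter then affects all $k$ transport plans. We show that a near-optimal barycenter can nevertheless be maintained in subpolynomial time per change.

**1.1 Problem statement.** All measures on inputs and barycenters are finitely supported. For a signed measure $\xi$, let $|\xi|_1$ be the sum of the absolute values of its masses. If $\xi$ has total mass zero, let $\|\xi\|$ be the minimum Euclidean cost of transporting its positive part to its negative part. Thus $\|\mu-\nu\|$ is the 1-Wasserstein distance, or earth mover's distance, between distributions $\mu$ and $\nu$. Given distributions $\mu_1,\dots,\mu_k$, set
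$$\Gamma(\nu)=\sum_{i=1}^k\|\nu-\mu_i\|,\qquad \mathrm{OPT}=\min_\nu\Gamma(\nu),$$
where $\nu$ may be supported anywhere in $\mathbb{R}^d$.

In the *dynamic barycenter problem*, $k$ and $n$ are given in advance, with $2\le k\le n$. Input $i$ is a weight function $f_i\colon\{0,\dots,n\}^d\to\mathbb{Z}_{\ge0}$ with $|f_i|_1\le n$, initially zero. It represents the distribution $\mu_i=f_i/|f_i|_1$, and different inputs may have different total weights. An *update* changes one value $f_i(p)$. Queries are allowed whenever all $f_i$ are nonzero. Throughout, $d$ and $\varepsilon\in(0,1)$ are fixed, and $O(\cdot)$ hides dependence on them.

**Duality and tents.** By Kantorovich–Rubinstein duality, $\|\xi\|$ is the maximum of $\langle\phi,\xi\rangle=\sum_x\phi(x)\xi(x)$ over 1-Lipschitz functions $\phi$. In particular it is a norm. If $\xi$ is supported on a set of diameter $D$, then $\|\xi\|\le D|\xi|_1/2$.

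The *tents of scale $\ell$* are the functions
$$\theta_a(x)=\prod_{h=1}^d\max\{0,\,1-|x_h-a_h|/\ell\},\qquad a\in\ell\mathbb{Z}^d.$$
They sum to one, at most $2^d$ of them are positive at any point, and $\theta_a$ vanishes outside the interior of $a+[-\ell,\ell]^d$. Their derivatives along a unit-speed segment satisfy, almost everywhere,
$$\sum_a|\theta_a'|\le 2\sqrt d/\ell. \tag{1.1}$$

**1.2 Related work.** In fixed dimension, barycenters can be computed to high precision in polynomial time [4]. The algorithm of [2] achieves relative error $\varepsilon$ in time near-linear in $k$ times the number of distinct input points, by boosting an exact algorithm for trees. Wang and Xie [21] give an approximation scheme for squared Euclidean costs. These algorithms are static. Staib et al. [20] track a barycenter of changing inputs by stochastic gradient steps. We know of no earlier dynamic algorithm for barycenters of $k$ inputs with a $(1+\varepsilon)$ guarantee and sublinear update time.

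For two inputs, a randomly shifted quadtree maintains a logarithmic approximation of the earth mover's distance [17]. In the plane, Andoni et al. [5] give a linear sketch with approximation $O(1/\delta)$ and size about $n^\delta$. Goranci et al. [14] maintain an $O(1/\delta)$-approximate planar matching with update time $O(n^\delta)$.

The closest technique to our data structure is that of Andoni, Nikolov, Onak and Yaroslavtsev [6]. Their parallel algorithm approximates the transport cost within $1+\varepsilon$ by tabulating, for each cell of a shallow randomly shifted quadtree, its cost as a function of the demands on a small net. Our tables follow this idea. For two point sets of equal size, recomputing their tables along a root-to-leaf path appears to give a randomized $n^{o(1)}$ update bound for the cost against an oblivious adversary, although we have not seen this stated. A direct extension to barycenters has tables of size exponential in $k$.

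Reducing $k$ by sampling has been studied through coresets [8, 18] and statistical bounds [10, 11, 19]. Concentration of averaged dual potentials is used in [10]. In our setting, a union bound over pairs of points leads to samples of size $\Theta(\log n)$. That is too large for a table whose size is exponential in the sample size.

**1.3 Summary of results.** Write
$$T(n)=\exp\!\Big(O\big((\log n)^{\frac d{d+1}}(\log\log n)^{\frac2{d+1}}\big)\Big)=n^{o(1)}.$$
Our main result is proved in Section 3.

THEOREM 1.1. *For fixed $d$ and $\varepsilon$, the dynamic barycenter problem has a deterministic data structure with initialization time $k\,T(n)$ and worst-case update time $T(n)$. Whenever all inputs are nonzero, it holds a number $V$ and an implicit distribution $\bar\nu$ with*
$$\mathrm{OPT}\le\Gamma(\bar\nu)\le V\le(1+\varepsilon)\,\mathrm{OPT}.$$
*Given random bits, it draws a point from $\bar\nu$ in expected time $T(n)$. It lists $\bar\nu$ as a collection of weighted points in time $T(n)\sum_i|\operatorname{supp}\mu_i|$.*

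Since the structure is deterministic, updates may depend on earlier answers. The bound is asymptotic: the constant hidden in $T(n)$ is exponential in a polynomial of $1/\varepsilon$.

COROLLARY 1.2. *In the same model with $k=2$, a $(1+\varepsilon)$-approximation of $\|\mu_1-\mu_2\|$ can be maintained deterministically in worst-case update time $T(n)$. If arithmetic on masses takes unit time, one can also sample from a $(1+\varepsilon)$-approximate transport plan in expected time $T(n)$.*

We remove the dependence on $k$ with the following theorem (Section 2). A *group* is a tuple $S=(S_1,\dots,S_s)\in[k]^s$, and $\Gamma_S(\nu)=\sum_{t=1}^s\|\nu-\mu_{S_t}\|$. The *spread* of a finite set is its diameter divided by its smallest interpoint distance.

THEOREM 1.3. *Fix $d$ and $\varepsilon$. For all $k\ge2$ and $\Delta\ge4$, one can construct in time $k(\log\Delta)^{O(1)}$ a multiset $\mathcal S$ of groups of size $s=O(\log\log\Delta)$ with the following properties.*

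*(i) For a uniformly random $S\in\mathcal S$, each $S_t$ is uniform on $[k]$. Every index occurs in $(\log\Delta)^{O(1)}$ groups.*

*(ii) Let $\mu_1,\dots,\mu_k$ and $(\nu_S)_{S\in\mathcal S}$ be arbitrary distributions on a set $X\subset\mathbb{R}^d$ of spread at most $\Delta$. Then the mixture $\bar\nu=\mathbb{E}_S\,\nu_S$ satisfies*
$$\frac1k\,\Gamma(\bar\nu)\le(1+\varepsilon)\,\mathbb{E}_S\Big[\frac1s\,\Gamma_S(\nu_S)\Big].$$

So each group may solve its own barycenter problem without coordinating with the others, and an update touches few groups. For a single group, we split the inputs fractionally among overlapping cells, which makes random shifts unnecessary. We also treat the masses of the inputs as arguments of each cell's table, so renormalizing an input requires no further work.

Finally, Section 4 shows that the restriction to $p=1$ is necessary in dimension at least three. Here $W_p$ is the $p$-Wasserstein distance, and OMv is the online matrix–vector conjecture [15].

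THEOREM 1.4. *Fix $p>1$, $d\ge3$, $1\le c<3^{1/p}$ and $\eta>0$. Under the OMv conjecture, no data structure with polynomial initialization time maintains a $c$-approximation of $W_p(\mu_1,\mu_2)$ with worst-case update and query time $O(n^{\frac{p-1}{2p-1}-\eta})$.*

## 2 Barycenters from Small Groups

We prove Theorem 1.3 by duality. Take optimal potentials between $\bar\nu$ and the inputs. For each group, we modify the potentials of its members so that their average is *exactly* the average of all $k$ potentials. The modification barely increases their Lipschitz constants, and on average it barely changes their dual values.

A small group will be unrepresentative at some locations and scales. We repair it there using a slightly larger scale at which it is representative. This stopping-scale construction is modeled on Whitney decompositions and Lipschitz truncation [1]. Averaging solutions of subsamples is the idea behind bagging [9], and expanders were used to approximate average Euclidean distances in [7].

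**2.1 Choosing the groups.** For $A\subseteq[k]$, let $S(A)$ be the number of positions $t$ with $S_t\in A$. We need a tail bound proportional to the density of $A$. It follows from standard arguments for expander walks [3, 16].

LEMMA 2.1. *Let $\tau,\beta\in(0,1)$ and $s=\lceil16\tau^{-2}\ln(4/(\tau\beta))\rceil$. There is an explicit multiset of $kD^{s-1}$ groups, with $D$ depending only on $\tau$, such that each $S_t$ is uniform and every $A\subseteq[k]$ of density $\alpha=|A|/k$ satisfies*
$$\Pr[S(A)>(\alpha+\tau)s]\le\beta\alpha. \tag{2.1}$$

*Proof.* Take a $D$-regular multigraph on $[k]$ whose walk matrix $M$ has all nontrivial eigenvalues at most $\lambda=\tau/2$ in absolute value. For instance, start from the expander of [13] on $\lceil\sqrt k\rceil^2$ vertices, merge sets of at most four vertices, add loops to make it regular and lazy, and take a power. The groups are all walks with $s$ vertices.

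The principal submatrix on $A$ of any positive power of $M$ has norm at most $\alpha+\lambda$. Hence any $m\ge1$ prescribed positions all lie in $A$ with probability at most $\alpha(\alpha+\lambda)^{m-1}$. With $u=\tau/4$, expanding the product over positions gives
$$\mathbb{E}\big[(1+u)^{S(A)}-1\big]\le\frac\alpha\lambda\,e^{u(\alpha+\lambda)s}.$$
If $S(A)>(\alpha+\tau)s$, then $\alpha+\tau<1$ and
$$(1+u)^{S(A)}\ge e^{u(\alpha+\tau)s-u^2s}=e^{u(\alpha+\lambda)s}\,e^{\tau^2s/16}\ge2.$$
By Markov's inequality, this has probability at most $(2\alpha/\lambda)e^{-\tau^2s/16}\le\beta\alpha$. ∎

Let $C=2^{d+1}(3+2\sqrt d)$, and let $\delta\le1/C$ be sufficiently small in terms of $d$ and $\varepsilon$. Consider the 1-Lipschitz functions on $[-1,1]^d$ that vanish somewhere. By rounding their values on a $\delta/4$-net, we can divide them into $K=\exp(\delta^{-O(1)})$ classes so that functions in one class differ by at most $\delta$ everywhere. Set
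$$J=\lceil\log_2(4\Delta/\delta)\rceil,\qquad\tau=\frac\delta K,\qquad\beta=\frac{\delta^2}{3\cdot45^d(J+1)^2},$$
and let $\mathcal S$ be given by Lemma 2.1. Then $s=O(\log\log\Delta)$, and each index occurs $sD^{s-1}=(\log\Delta)^{O(1)}$ times. This proves part (i).

**2.2 Local corrections.** Rescale $X$ so that distinct points are at distance at least 1 and its convex hull $\Omega$ has diameter at most $\Delta$. Choose 1-Lipschitz functions $\phi_i$ on $\mathbb{R}^d$ with $\langle\phi_i,\bar\nu-\mu_i\rangle=\|\bar\nu-\mu_i\|$. Put
$$\Phi=\frac1k\sum_i\phi_i,\qquad G=\frac1k\,\Gamma(\bar\nu).$$
Fix an optimal plan between $\bar\nu$ and $\mu_i$. Let $\omega_i$ be the sum of the length measures on its segments, each weighted by the mass it carries. Then $\omega_i(\Omega)=\|\bar\nu-\mu_i\|$.

A *patch* is a pair $Q=(j,a)$, with $0\le j\le J$ and $a\in2^j\mathbb{Z}^d$, whose box $N_Q=a+[-2^j,2^j]^d$ meets $\Omega$. Let $\theta_Q$ be its tent, and fix a point $o_Q\in N_Q\cap\Omega$. Partition $[k]$ into at most $K$ *types* so that, within a type, the functions $\phi_i-\phi_i(o_Q)$ differ by at most $\delta2^j$ on $N_Q\cap\Omega$. For $j\ge J-1$ we have $\delta2^j\ge2\Delta$, and we use a single type. None of these objects depends on the choice of a group.

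Now fix a group $S$. Call $Q$ *bad* if some type $A$ has $S(A)>(|A|/k+\tau)s$, and *good* otherwise. Summing (2.1) over the types shows that a patch is bad with probability at most $\beta$. Patches with $j\ge J-1$ are always good.

Call the $\lfloor2\delta s\rfloor$ positions $t$ with the largest values of $\omega_{S_t}(N_Q)$ *protected* at $Q$, breaking ties arbitrarily. If $t$ is protected, set $h_{t,Q}=\phi_{S_t}$. Otherwise, let $A$ be the type of $S_t$ and set
$$h_{t,Q}=\phi_{S_t}(o_Q)+\frac1{|A|}\sum_{i\in A}\big(\phi_i-\phi_i(o_Q)\big).$$

LEMMA 2.2. *Each $h_{t,Q}$ is 1-Lipschitz and differs from $\phi_{S_t}$ by at most $\delta2^j$ on $N_Q\cap\Omega$. If $Q$ is good, then $\frac1s\sum_th_{t,Q}-\Phi$ is $6\delta$-Lipschitz.*

*Proof.* The first statement follows from the definitions. For the second, let $\phi_A$ be the average potential of type $A$. If no position were protected, the function in question would equal $\sum_A(S(A)/s-|A|/k)\phi_A$ up to a constant. These coefficients sum to zero and each is at most $\tau$, so their absolute values sum to at most $2K\tau=2\delta$. Each protected position adds at most $2/s$ to the Lipschitz constant, for a further $4\delta$. ∎

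**2.3 Gluing the corrections.** Define the *stopping scale*
$$r(x)=\max\Big\{1,\ \max_{(j,a)\text{ bad}}\big(3\cdot2^j-|x-a|_\infty\big)\Big\}.$$
This function is 1-Lipschitz and takes values in $[1,2^J]$. For a patch $Q=(j,a)$, let
$$\chi_Q(x)=\theta_Q(x)\cdot\max\{0,\,1-|\log_2r(x)-j|\}.$$
These functions sum to one on $\Omega$, and at most $2^{d+1}$ of them are positive at any point. The second factor is positive only where $2^{j-1}<r(x)<2^{j+1}$, so it is $3\cdot2^{-j}$-Lipschitz. By (1.1), $\chi_Q$ is therefore $(3+2\sqrt d)2^{-j}$-Lipschitz. If $Q$ is bad, then $r\ge2^{j+1}$ on $N_Q$, and so $\chi_Q\equiv0$.

On $\Omega$, set
$$g_t=\sum_Q\chi_Qh_{t,Q},\qquad e=\frac1s\sum_tg_t-\Phi,\qquad\psi_t=g_t-e.$$
By construction, $\frac1s\sum_t\psi_t=\Phi$.

LEMMA 2.3. *On $\Omega$, each $g_t$ is $(1+C\delta)$-Lipschitz, and $e$ is $(C+6)\delta$-Lipschitz.*

*Proof.* Differentiate along a unit-speed segment in $\Omega$. Since $\sum_Q\chi_Q'=0$, almost everywhere
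$$g_t'=\sum_Q\chi_Qh_{t,Q}'+\sum_Q\chi_Q'\,(h_{t,Q}-\phi_{S_t}).$$
The derivative of the nonnegative function $\chi_Q$ vanishes almost everywhere on its zero set. Hence the second sum has at most $2^{d+1}$ nonzero terms, and by Lemma 2.2 its absolute value is at most $C\delta$. The first sum has absolute value at most 1. Only good patches contribute to it, so its average over $t$ is within $6\delta$ of $\Phi'$. Integrating along the segment proves both claims. ∎

**2.4 Analysis.** We next bound the loss in dual value. Protection is needed here because the transport cost inside a patch may be concentrated on a few inputs, all of whose groups are unrepresentative there.

LEMMA 2.4. $\displaystyle\ \mathbb{E}_S\Big[\frac1s\sum_t\big|\langle g_t-\phi_{S_t},\,\bar\nu-\mu_{S_t}\rangle\big|\Big]\le3\delta G.$

*Proof.* Write $g_t-\phi_{S_t}=\sum_Qu_{t,Q}$, where $u_{t,Q}=\chi_Q(h_{t,Q}-\phi_{S_t})$. The terms with $j=0$ sum to a function of absolute value at most $\delta$. That function is $2\delta$-Lipschitz on $X$, so it contributes at most $2\delta G$.

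Let $Q=(j,a)$ with $j\ge1$, and call $Q$ *used* if $\chi_Q\not\equiv0$. Along segments in $\Omega$, the derivative of $u_{t,Q}$ vanishes outside $N_Q$ and has absolute value at most $2+(3+2\sqrt d)\delta\le3$ inside it. Thus
$$|\langle u_{t,Q},\bar\nu-\mu_{S_t}\rangle|\le3\,\omega_{S_t}(N_Q),$$
and the left side is zero unless $Q$ is used and $t$ is unprotected.

If $Q$ is used, some $x\in N_Q$ has $r(x)>2^{j-1}\ge1$. Then some bad patch $(j',a')$ satisfies $3\cdot2^{j'}-|x-a'|_\infty>2^{j-1}$. This forces $j'\ge j-2$ and $|a-a'|_\infty\le7\cdot2^{j'}$, which leaves at most $15^d$ candidates at each level. Hence
$$\Pr[Q\text{ is used}]\le\beta':=15^d(J+1)\beta.$$

For $v\ge0$, let $A_v=\{i:\omega_i(N_Q)>v\}$, and let $\alpha_v$ be its density. Let $E_v$ be the event that $Q$ is used and $S_t\in A_v$ for some unprotected $t$. On this event all protected positions also have their indices in $A_v$, so $S(A_v)>2\delta s$. If $\alpha_v\le\delta$, then (2.1) gives $\Pr[E_v]\le\beta\alpha_v$. Otherwise, $\Pr[E_v]\le\beta'\le\beta'\alpha_v/\delta$. The latter bound therefore holds in both cases, and
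$$\mathbb{E}_S\Big[\mathbf 1_{Q\text{ used}}\cdot\frac1s\sum_{t\text{ unprotected}}\omega_{S_t}(N_Q)\Big]\le\int_0^\infty\Pr[E_v]\,dv\le\frac{\beta'}\delta\cdot\frac1k\sum_i\omega_i(N_Q).$$
A point lies in at most $3^d$ boxes of each level. So the patches with $j\ge1$ contribute at most $3\cdot3^dJ(\beta'/\delta)G\le\delta G$. ∎

*Proof of Theorem 1.3(ii).* By Lemma 2.3, each $\psi_t$ is $(1+(2C+6)\delta)$-Lipschitz. Since the $\psi_t$ average to $\Phi$,
$$\big(1+(2C+6)\delta\big)\frac{\Gamma_S(\nu_S)}s\ge\frac1s\sum_t\langle\psi_t,\nu_S-\mu_{S_t}\rangle=\langle\Phi,\nu_S-\bar\nu\rangle+\frac1s\sum_t\langle\psi_t,\bar\nu-\mu_{S_t}\rangle.$$
The first term on the right has expectation zero, because $\Phi$ does not depend on $S$. In the second, write $\psi_t=\phi_{S_t}+(g_t-\phi_{S_t})-e$. By Lemmas 2.3 and 2.4, its expectation is at least $(1-(C+9)\delta)G$. Taking $\delta$ small enough proves the theorem. ∎

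## 3 Dynamic Barycenters in Euclidean Space

**3.1 High-level overview.** We keep one data structure for each group of Theorem 1.3. It is a tree of overlapping cells with few levels, and each cell owns a fraction of the input mass. A cell exchanges mass with the rest of the instance only at a small set of portals. Its table records the cost of a finite set of such exchanges, and is computed from its children's tables by linear programming.

By increasing $n$, assume that it is a sufficiently large power of two. Multiply all coordinates by $n$, so that the input points lie in $[0,n^2]^d$ and distinct ones are at distance at least $n$. Apply Theorem 1.3 with $\Delta=4\sqrt d\,n^3$. Then $s=O(\log\log n)$, and we may assume $s\sqrt d\le\varepsilon n$.

Through Section 3.4 we fix a group $S$ and rename its members $1,\dots,s$, treating repeated indices as separate inputs. Let $\mathrm{OPT}_S=\min_\nu\Gamma_S(\nu)$.

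LEMMA 3.1. *Some distribution $\nu$ on the integer points of $[0,n^2]^d$ has $\Gamma_S(\nu)\le(1+\varepsilon)\mathrm{OPT}_S$. If the members of $S$ are not all equal as distributions, then $\mathrm{OPT}_S\ge1/n$.*

*Proof.* Glue the optimal plans of an optimal barycenter into a random tuple $(Y,X_1,\dots,X_s)$. When all $X_t$ coincide, move $Y$ to their common location. Otherwise $\sum_t|Y-X_t|_2\ge n$. In that case, project $Y$ onto the cube and round it to an integer point, which increases the sum by at most $s\sqrt d\le\varepsilon n$.

Two unequal inputs differ by at least $1/n^2$ in the mass of some point. That much mass must travel a distance of at least $n$, and the triangle inequality gives the second claim. ∎

**3.2 Splitting a transport problem.** The next lemma replaces the usual random shift by a fractional splitting. Fox and Lu [12] use a related averaging over shifts in their static deterministic algorithm.

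LEMMA 3.2. *Let $\theta_a$ be the tents of scale $\ell$, let $q$ be a positive integer, and let $\xi$ have total mass zero. There are signed measures $\eta_a$ on $(\ell/q)\mathbb{Z}^d\cap(a+[-\ell,\ell]^d)$ such that each $\theta_a\xi+\eta_a$ has total mass zero and*
$$\sum_a\eta_a=0,\qquad\sum_a|\eta_a|_1\le\frac{2\sqrt d}\ell\|\xi\|,\qquad\sum_a\|\theta_a\xi+\eta_a\|\le\Big(1+\frac{2d}q\Big)\|\xi\|.$$
*Moreover, $\eta_a=0$ if $\theta_a$ vanishes on the convex hull of the support of $\xi$.*

*Proof.* Write $\mathbf 1_x$ for a unit mass at $x$. By summing over an optimal plan, it suffices to treat $\xi=\mathbf 1_y-\mathbf 1_x$. Let $c(v)$ traverse the segment from $x$ to $y$ at unit speed, and let $\hat c(v)$ be $c(v)$ rounded down coordinatewise to $(\ell/q)\mathbb{Z}^d$. Define
$$\eta_a=-\int(\theta_a\circ c)'(v)\,\mathbf 1_{\hat c(v)}\,dv.$$
The claims about supports and masses are immediate. The first two displayed claims follow from $\sum_a\theta_a=1$ and (1.1). For a 1-Lipschitz function $\phi$, the product rule gives
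$$\begin{aligned}\langle\phi,\theta_a\xi+\eta_a\rangle&=\int\theta_a(c)\,(\phi\circ c)'+\int(\theta_a\circ c)'\,\big(\phi(c)-\phi(\hat c)\big)\\&\le\int\theta_a(c)+\frac{\sqrt d\,\ell}q\int|(\theta_a\circ c)'|.\end{aligned}$$
Maximize over $\phi$, sum over $a$, and apply (1.1). ∎

**3.3 Cells and states.** Set
$$L=\Big\lceil\big(\log n/(\log\log n)^2\big)^{1/(d+1)}\Big\rceil,\qquad b=2^{\lceil2\log_2n/L\rceil},\qquad\ell_j=b^j,$$
so that $n^2\le\ell_L\le n^3$. Let $\gamma$ be the largest power of two that is at most $\varepsilon/(18d(L+1))$. Let $q$ be the smallest power of two that is at least $2d/\gamma$, and let $\gamma_0=\gamma/(sn)$.

**Cells.** A cell $B$ of level $j$ has a center $a_B\in\ell_j\mathbb{Z}^d$, a box $N_B=a_B+[-\ell_j,\ell_j]^d$, a weight function $w_B$, and a set of *portals* $P_B=N_B\cap(\ell_j/q)\mathbb{Z}^d$. The root has level $L$, center $0$, and weight function $1$.

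If $j\ge1$, then $B$ has one child $C$ for each center in $N_B\cap\ell_{j-1}\mathbb{Z}^d$. We set $w_C=w_B\theta_C$, where $\theta_C$ is the tent of scale $\ell_{j-1}$ at that center. These $(2b+1)^d$ tents sum to one on $N_B$. Children of different cells are distinct even when their boxes coincide, so the cells form a tree. All boxes lie in $[-2\ell_L,2\ell_L]^d$.

Let $m_t(B)=|w_Bf_t|_1$. The *shape* of input $t$ in $B$ is $\sigma_t^B=w_Bf_t/m_t(B)$, and for a child $C$ we put $\rho_{t,C}=m_t(C)/m_t(B)$. Both are defined to be zero if $m_t(B)=0$. The shape is supported in $N_B$, and
$$\theta_C\,\sigma_t^B=\rho_{t,C}\,\sigma_t^C. \tag{3.1}$$
A cell is *empty* if all $m_t(B)$ are zero. It is *terminal* if it is empty or has level 0. At level 0, every nonzero shape is the unit mass at the center.

**States.** A *state* is a vector $z=(x,y)$, where $x_1,\dots,x_s$ are signed measures on $P_B$, $y_1,\dots,y_s\ge0$, and
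$$y_1+x_1(P_B)=\dots=y_s+x_s(P_B)=:M(z)\ge0.$$
Here $y_t$ is the mass of input $t$ owned by the cell, and $x_t$ is the mass it receives at the portals. After translating and rescaling the portals, the states of all cells form the same polyhedral cone $\mathcal K\subset\mathbb{R}^N$, where $N=s((2q+1)^d+1)=O(sL^d)$.

A state is *admissible* for $B$ if $y_t=0$ whenever $m_t(B)=0$. For an admissible $z$ and a nonnegative measure $\nu$ of mass $M(z)$, define
$$\operatorname{cost}_B(z,\nu)=\sum_t\|y_t\sigma_t^B+x_t-\nu\|,\qquad\Psi_B(z,\nu)=\operatorname{cost}_B(z,\nu)+\gamma\ell_j|x|_1+\gamma_0|y|_1.$$
The two extra terms in $\Psi_B$ will pay for discretization. Call $(z,\nu)$ a *local pair* if, in addition, $\nu$ is supported on $N_B\cap\mathbb{Z}^d$.

**Generators.** Set $\kappa=\gamma^2/(6dsN)$ and $\zeta=\gamma\gamma_0/(3dsN^2\ell_L)$, and note that $\zeta\le\kappa$. Subdivide $[-1,1]$ at $0$ and at the points $\pm(1+\kappa)^{-i}$ for $i=0,1,\dots$, stopping at the first power that is at most $\zeta$. This cuts each facet of $[-1,1]^N$ into boxes. The *generators* are the vertices of the intersections of these boxes with $\mathcal K$.

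There are $(\log n)^{O(1)}$ subdivision points, and each intersection is defined by $O(N)$ constraints. So the set $\mathcal Z$ of generators has size $(\log n)^{O(N)}$ and can be listed within the same bound. It does not depend on the data. It contains $z_0=(0,(1,\dots,1))$, which is a corner of a box and lies in $\mathcal K$.

LEMMA 3.3. *Let $(z,\nu)$ be a local pair for $B$ with $|z|_\infty=1$. Then $z$ is a convex combination of admissible generators $z'$, each belonging to a local pair $(z',\nu')$ with $\Psi_B(z',\nu')\le(1+\gamma)\Psi_B(z,\nu)$.*

*Proof.* Choose a box containing $z$. Write $z$ as a convex combination, with positive coefficients, of vertices $z'=(x',y')$ of its intersection with $\mathcal K$. If $y_t=0$, then $y_t'=0$ for all these vertices, so they are admissible. Every coordinate $u$ satisfies $|z_u'-z_u|\le\kappa|z_u|+\zeta$, and one coordinate is fixed at $\pm1$ throughout the box.

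If the fixed coordinate belongs to $x$, then $|x|_1\ge1$ and $|z'-z|_1\le2N\kappa$. If it is some $y_{t_0}$, then $|y|_1\ge1$, and the equations defining a state give $|y_t'-y_t|\le|x'-x|_1\le\kappa|x|_1+N\zeta$ for every $t$. In both cases,
$$|z'-z|_1\le2N\kappa|x|_1+N^2\zeta|y|_1.$$

Obtain $\nu'$ of mass $M(z')$ by scaling $\nu$ down or by adding mass at $a_B$. Then $|\nu'-\nu|_1\le|z'-z|_1$. Each of the $s$ measures in $\operatorname{cost}_B$ changes by a measure of total mass zero and $\ell_1$-norm at most $2|z'-z|_1$, supported in a box of diameter $2\sqrt d\,\ell_j$. Hence
$$\Psi_B(z',\nu')-\Psi_B(z,\nu)\le3ds\,\ell_j|z'-z|_1\le\gamma^2\ell_j|x|_1+\gamma\gamma_0|y|_1\le\gamma\,\Psi_B(z,\nu).\qquad∎$$

**3.4 The tables.** For each admissible generator $z=(x,y)$, a cell $B$ stores an optimal solution of one of the two linear programs below. It also stores the optimal value, rounded up to a multiple of $\gamma\gamma_0$, as $v_B(z)$.

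If $B$ is terminal, the program minimizes $\operatorname{cost}_B(z,\nu)$ over $\nu$ supported on $P_B\cap\mathbb{Z}^d$. Its variables are $\nu$ and $s$ flows between portals. Distances are rounded up to rationals within a factor $1+\gamma$. The resulting $\nu$ is the *witness* $\nu_{B,z}$.

Otherwise, there is a variable $\lambda_{C,z'}\ge0$ for each child $C$ and each generator $z'=(x',y')$ admissible for $C$. The program is
$$\begin{aligned}\min\ &\sum_{C,z'}\lambda_{C,z'}\,v_C(z')\\ \text{s.t. }&\sum_{C,z'}\lambda_{C,z'}\,x_t'=x_t&&\forall t,\\&\sum_{z'}\lambda_{C,z'}\,y_t'=\rho_{t,C}\,y_t&&\forall t,C.\end{aligned} \tag{3.2}$$
In the first constraint, $x_t'$ is placed on $P_C$, and the equality is between measures on $\mathbb{R}^d$. The witness is defined implicitly by $\nu_{B,z}=\sum_{C,z'}\lambda_{C,z'}\nu_{C,z'}$.

We first show that these programs are feasible and lose little. Let $A_j=(1+3d\gamma)^{3(j+1)}$. The choice of $\gamma$ gives $A_L\le e^{\varepsilon/2}\le1+\varepsilon$.

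LEMMA 3.4. *Let $(z,\nu)$ be a local pair for a cell $B$ of level $j$.*

*(i) If $z$ is a generator, then its program is feasible and $v_B(z)\le A_j\Psi_B(z,\nu)/(1+\gamma)$.*

*(ii) There is a nonnegative combination $z=\sum_{z'}\lambda_{z'}z'$ of admissible generators with $\sum_{z'}\lambda_{z'}v_B(z')\le A_j\Psi_B(z,\nu)$.*

*Proof.* Part (ii) follows from part (i), Lemma 3.3 and homogeneity, the case $z=0$ being trivial. We prove (i) by induction on $j$. A generator has a coordinate equal to $\pm1$, so $\Psi_B(z,\nu)\ge\gamma_0$. Rounding the optimal value therefore adds at most $\gamma\Psi_B(z,\nu)$.

Suppose that $B$ is terminal. If $\ell_j\le q$, every integer point of $N_B$ is a portal, and $\nu$ itself is feasible. Otherwise $B$ is empty and all its portals are integer points. Then $y=0$ and $sM(z)\le|x|_1$. Moving $\nu$ to the portals increases the cost by at most $sM(z)\sqrt d\,\ell_j/q\le\gamma\ell_j|x|_1$. In both cases $v_B(z)\le(1+\gamma)^2\Psi_B(z,\nu)$, which suffices.

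Now suppose that $B$ is not terminal. Apply Lemma 3.2 at scale $\ell_{j-1}$ to each $\xi_t=y_t\sigma_t^B+x_t-\nu$. Since $\xi_t$ is supported in $N_B$, only the tents of children occur. Call the resulting measures $\eta_{t,C}$, and put
$$x_t^C=\theta_Cx_t+\eta_{t,C},\qquad y_t^C=\rho_{t,C}\,y_t,\qquad\nu^C=\theta_C\nu.$$
The portal lattices are nested, so $x_t^C$ is supported on $P_C$. By (3.1),
$$y_t^C\sigma_t^C+x_t^C-\nu^C=\theta_C\xi_t+\eta_{t,C},$$
which has total mass zero. Hence $z^C=(x^C,y^C)$ is an admissible state and $(z^C,\nu^C)$ is a local pair for $C$. Also, $\sum_Cx_t^C=x_t$. Lemma 3.2 gives
$$\begin{aligned}\sum_C\Psi_C(z^C,\nu^C)&\le\Big(1+\frac{2d}q+2\sqrt d\,\gamma\Big)\operatorname{cost}_B(z,\nu)+\gamma\ell_{j-1}|x|_1+\gamma_0|y|_1\\&\le(1+3d\gamma)\,\Psi_B(z,\nu).\end{aligned}$$
Applying (ii) to every child yields a feasible solution of (3.2) with value at most $A_{j-1}(1+3d\gamma)\Psi_B(z,\nu)$. Rounding loses a further factor of at most $1+\gamma$, and (i) follows. ∎

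Every admissible generator belongs to a local pair, obtained by placing all of $\nu$ at the center. So all table entries are defined.

LEMMA 3.5. *The witness $\nu_{B,z}$ is a nonnegative measure of mass $M(z)$ on the integer points of $[-2\ell_L,2\ell_L]^d$, and $\operatorname{cost}_B(z,\nu_{B,z})\le v_B(z)$.*

*Proof.* This holds by construction for terminal cells. For other cells, (3.1) and the constraints of (3.2) give
$$\sum_{C,z'}\lambda_{C,z'}\,(y_t'\sigma_t^C+x_t')=y_t\sigma_t^B+x_t.$$
Comparing total masses shows that $\sum\lambda_{C,z'}M(z')=M(z)$. The claims now follow by induction and the triangle inequality. ∎

**3.5 Analysis.** We now prove Theorem 1.1.

**Approximation.** At the root, the cost of $(z_0,\nu)$ is $\Gamma_S(\nu)$. Let $V_S$ and $\nu_S$ be the root's value and witness for $z_0$. Lemmas 3.1, 3.4 and 3.5 give
$$\Gamma_S(\nu_S)\le V_S\le(1+\varepsilon)\big((1+\varepsilon)\mathrm{OPT}_S+\gamma/n\big).$$
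By Lemma 3.1, $V_S<1/n$ holds exactly when $\mathrm{OPT}_S=0$. In that case we replace $V_S$ by $0$ and $\nu_S$ by $\mu_{S_1}$. In all cases,
$$\Gamma_S(\nu_S)\le V_S\le(1+4\varepsilon)\,\mathrm{OPT}_S.$$

We maintain $V=(1+\varepsilon)\frac ks\,\mathbb{E}_SV_S$ and let $\bar\nu=\mathbb{E}_S\nu_S$. All distributions involved lie on a set of spread at most $\Delta$, so Theorem 1.3 gives $\Gamma(\bar\nu)\le V$. Evaluating every $\Gamma_S$ at an optimal barycenter of all $k$ inputs shows that $\mathbb{E}_S\mathrm{OPT}_S\le\frac sk\mathrm{OPT}$. Hence $V\le(1+\varepsilon)(1+4\varepsilon)\mathrm{OPT}$, and rescaling $\varepsilon$ gives the stated guarantee.

**Updates.** We store only nonempty cells. All empty cells of one level share a table, up to translation, and it is computed at initialization. A group with a zero input contributes nothing to $V$ for the time being.

The table of $B$ depends only on the unnormalized measures $w_Bf_t$. So an update at a point $p$ affects only cells with $w_B(p)>0$. There are at most $(L+1)2^{dL}$ of these in each of the $(\log n)^{O(1)}$ groups containing the updated input. We update their masses, recompute their tables from the bottom up, and adjust $V$.

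One table requires at most $|\mathcal Z|$ linear programs of size polynomial in $b^d|\mathcal Z|$. The generators, the ratios $\rho_{t,C}$ and the rounded values all have $(\log n)^{O(1)}$ bits. So each program can be solved exactly in deterministic polynomial time. The update time is
$$2^{O(L)}\big(b^d|\mathcal Z|\log n\big)^{O(1)}=\exp\Big(O\Big(\frac{\log n}L+sL^d\log\log n\Big)\Big)=T(n).$$
Initialization builds $\mathcal S$, $\mathcal Z$ and the tables of empty cells, in time $k\,T(n)$.

**Queries.** To sample from $\bar\nu$, choose a group uniformly and start at its root with $z_0$. At a nonterminal cell with generator $z$, move to $(C,z')$ with probability $\lambda_{C,z'}M(z')/M(z)$. At a terminal cell, sample from the explicit witness. If $\nu_S$ was replaced by an input, sample from a balanced search tree holding that input.

To list $\bar\nu$, push the coefficients $\lambda$ down each tree, keeping one coefficient for each cell and generator. Then output the scaled witnesses of the terminal cells reached. This takes $T(n)$ time per nonempty cell, and there are $T(n)\sum_i|\operatorname{supp}\mu_i|$ such cells. This completes the proof of Theorem 1.1. ∎

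**3.6 Transport plans.** For $k=2$ we have $\mathrm{OPT}=\|\mu_1-\mu_2\|$, which gives the first claim of Corollary 1.2. For the second, use the single group $(1,2)$ and store additional information in each table entry.

A *piece* is a nonnegative measure on pairs of points, with a source tag and a sink tag. A tag is either $*$ or a portal, and a portal tag means that the corresponding marginal is concentrated at that portal. For each $(B,z)$ we keep pieces such that:

1. their total transport cost is at most $(1+\gamma)v_B(z)$;
2. the first marginals tagged $*$ sum to $y_1\sigma_1^B$, and the second marginals tagged $*$ sum to $y_2\sigma_2^B$;
3. all portal tags lie in $P_B$, and at each portal $p$ the outgoing mass minus the incoming mass is $x_1(p)-x_2(p)$;
4. no portal has both incoming and outgoing mass.

In a terminal cell, use the rounded distances to compute an optimal plan from $y_1\sigma_1^B+(x_1-x_2)^+$ to $y_2\sigma_2^B+(x_1-x_2)^-$, and divide it by tags. Property 1 follows from Lemma 3.5 and the triangle inequality.

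In any other cell, collect the children's pieces, scaled by $\lambda$, and process the children's portals one at a time. At a portal $p$, first discard pieces from $p$ to $p$. While $p$ has both an incoming and an outgoing piece, remove equal masses from the two, exhausting at least one. Replace the removed parts by a piece of that mass which couples the source of the first independently with the sink of the second. By the triangle inequality, the cost does not increase.

Each such step reduces the number of pieces touching $p$ and does not increase the total number of pieces. At the end, the constraints of (3.2) imply properties 1–4. Finally, merge pieces with equal tags, so that at most $(|P_B|+1)^2$ remain. All of this takes $T(n)$ arithmetic operations.

A merged piece is stored as a weighted list of terms. Each term is either a child's piece or the product of two marginals of children's pieces. To sample a pair, descend until a product term is chosen, and then descend once for each of its two marginals. At the root, $x=0$, so all tags are $*$ and the result is a plan from $\mu_1$ to $\mu_2$. If $\mu_1=\mu_2$, use the identity plan instead. Rescaling $\varepsilon$ proves Corollary 1.2. ∎

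## 4 A Lower Bound for $p>1$

We use the following consequence of the OMv conjecture [15]. An algorithm is given an $m\times m$ Boolean matrix $M$ and polynomial preprocessing time. It then receives $m$ pairs $(u,v)$ of Boolean vectors, and must output the Boolean product $u^\top Mv$ before seeing the next pair. For no constant $\eta'>0$ can it do so in total time $O(m^{3-\eta'})$, even with error probability $1/3$. Our reduction is a geometric version of the one in [15] for dynamic distances.

*Proof of Theorem 1.4.* For $i,j\in[m]$, draw the following *wires* in $\mathbb{R}^3$:

- row $i$ is $[4,4m]\times\{4i\}\times\{0\}$, together with a stub $\{4j\}\times\{4i\}\times[0,3]$ for each $j$ with $M_{ij}=1$;
- column $j$ is $\{4j\}\times[4,4m]\times\{4\}$;
- the source wire is $\{0\}\times[4,4m]\times\{0\}$, and the sink wire is $[4,4m]\times\{0\}\times\{4\}$.

Place points at spacing $1/R$ along all wires. Given $(u,v)$, call row $i$ *active* if $u_i=1$ and column $j$ *active* if $v_j=1$. A gap of length 4 separates each row from the source wire and each column from the sink wire. Bridge the gap of every active row and column with points at spacing $4/h$. Here $h$ is a constant and $R$ is a multiple of $h$, both chosen below.

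Let $Z$ be the resulting point set. Both inputs give weight one to every point of $Z$. Input 1 has one extra unit at $(0,4,0)$, and input 2 has one extra unit at $(4,0,4)$. Then $D=(|Z|+1)\,W_p(\mu_1,\mu_2)^p$ is the cost of a cheapest path in $Z$ between these two points, where a step of length $r$ costs $r^p$. Indeed, an integral optimal plan contains such a path, and shifting one unit along a simple path gives a plan.

If $u^\top Mv=1$, there is a path that uses two bridges, wires of total length at most $19m$, and one jump of length 1 from a stub to a column. Thus
$$D\le1+2\cdot4^ph^{1-p}+19m\,R^{1-p}.$$
For a large constant $h$ and a suitable $R=\Theta(m^{1/(p-1)})$, this is less than $3/c^p$.

If $u^\top Mv=0$, divide $Z$ into four parts. Let $Z_0$ consist of the source wire and the active rows with their bridges. Let $Z_1$ be the inactive columns and $Z_2$ the inactive rows. Let $Z_3$ consist of the sink wire and the active columns with their bridges. Consecutive parts are at distance at least 1. Nonconsecutive parts are at distance at least 4; for $Z_0$ and $Z_3$ this holds because no stub of an active row lies below an active column. Hence $D\ge3$.

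A $c$-approximation of $W_p$ distinguishes the two cases. After multiplying all coordinates by $R$, the instance fits our model with $n=\Theta(m^2R)=\Theta(m^{(2p-1)/(p-1)})$. The wires are inserted during preprocessing, and each pair $(u,v)$ requires $O(m)$ updates and one query. The assumed time bound would therefore give total time $O(m^{3-\eta'})$ for some $\eta'>0$, a contradiction. ∎

## 5 Conclusion

We showed that, in fixed dimension and for polynomially bounded integer data, a $(1+\varepsilon)$-approximate 1-Wasserstein barycenter can be maintained implicitly and deterministically in subpolynomial worst-case time. Several questions remain.

- Is polylogarithmic update time possible, even for the distance between two distributions in the plane?
- Can the group size in Theorem 1.3 be made independent of the spread, or polynomial in $1/\varepsilon$?
- Can $W_2$ be maintained within $1+\varepsilon$ in subpolynomial time in the plane? The reduction of Section 4 needs a third dimension for its crossings.
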